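# How Many Agents Does a Nested Formula Need? Sharp Cutoffs for Fluid Model Checking with Random Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid model checking replaces one agent of a large Markov population by a small time-inhomogeneous chain. For nested CSL-TA formulae and almost all probability thresholds, its verdict is known to be right from some population size on. We determine the order of this size for mass-action models and time-bounded formulae whose automata have one clock, never reset. Fix the model and the time horizon, and draw the $m$ thresholds of the formula independently, with a fixed bound on their densities. With probability at least $1-\delta$, the verdict is exact for all populations above $O(m/\delta)$ if subformulae are evaluated on the agent's state and the time, and above $O(m^2/\delta^2)$ if they are evaluated on the whole configuration. Neither bound depends on the nesting depth or on the automata, and a three-state model attains both. In the configuration semantics, such a cutoff can be certified in expected polynomial time. This decides the formula for all population sizes at once for almost all thresholds, although the general problem with prescribed thresholds is undecidable.

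## 1. Introduction

Epidemics, computer networks and chemical mixtures are commonly modelled as populations of interacting finite-state agents. Their Markov chains are too large for ordinary model checking. However, a single agent in a large population behaves almost like a small chain driven by a differential equation, and fluid model checking verifies this chain instead.

Bortolussi, Lanciani and Nenzi [1] developed the method for nested formulae of CSL-TA, a logic whose path properties are timed automata. Their Theorem 5.2 says that, outside a null set of thresholds, the fluid verdict is right for all $N\ge N_0$. We ask how $N_0$ grows with the formula.

One might expect exponential growth in the nesting depth. A small error in an inner probability moves the times at which a subformula changes its truth value. This perturbs the probability one level up, and so on. We show that such amplification can be engineered, but that it requires tuned thresholds. For typical thresholds, only the number of operators enters the bound.

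**Related Work.** Bortolussi and Hillston [2] introduced fluid model checking for CSL. They proved termination and convergence for almost all thresholds, and observed that random thresholds are therefore likely to be harmless. Later work treats clock resets [4], on-the-fly algorithms [5] and CSL-TA [1], a logic due to Donatelli, Haddad and Sproston [3]. To our knowledge, no bound on $N_0$ in terms of the size of a nested formula has been given.

Convergence rates for a single path probability are classical [6, 7]. Approximate bisimulation handles nesting by shifting thresholds [8]. That argument needs monotonicity, which fails here because an automaton can test both a subformula and its negation.

Our model of random thresholds comes from smoothed analysis [9]. We use the bounded-density form of Beier and Vöcking [10], who also raise the precision until an answer is certified. Our hardness proofs adapt standard encodings of counter machines and of subset sums, as used for population protocols [11] and timed automata [12, 13].

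**Contributions.** All results concern mass-action models and the time-bounded, reset-free logic of [1]. Let $m$ be the number of probability operators, and let their thresholds be independent with densities at most $\phi$.

- For a fixed model, horizon and $\phi$, the cutoff exceeds $M$ with probability $O(m/M)$ in the marginal semantics and $O(m/\sqrt M)$ in the configuration semantics (Theorem 5.1). Both orders are attained (Theorem 6.1).
- In the marginal semantics, allowing $\phi=O(m^2)$ already permits cutoffs above $2^m$ (Theorem 6.2).
- We give an algorithm that returns the fluid verdict and a valid cutoff for the configuration semantics. Its expected time is nearly linear in $\phi$ and polynomial in the input size, with rates times horizon counted in unary (Theorem 5.2). The exponent of $\phi$ is optimal under the randomised Strong Exponential Time Hypothesis (Theorem 6.3).
- In the configuration semantics, verification for all $N$ is decidable for almost all thresholds (Corollary 5.1), and undecidable when all thresholds are zero (Proposition 6.1).

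**Paper Structure.** Sections 2 and 3 define the models and the properties. Section 4 gives two approximation estimates. Section 5 presents the algorithm and the upper bounds, and Section 6 the lower bounds. Section 7 concludes. All proofs are in the appendix.

## 2. Markov Population Models

**Definition 2.1 (Mass-action population model).** A model consists of a finite set $S$ of local states, a state $s_0\in S$, a rational probability vector $x_0$ on $S$, and finitely many global transitions. A global transition $\tau$ is a list of labelled local transitions
$$s_1\xrightarrow{\alpha_1}s_1',\ \dots,\ s_r\xrightarrow{\alpha_r}s_r',\qquad r=r_\tau\ge1,$$
with a rational constant $\kappa_\tau>0$. In a population of $N$ agents, every ordered tuple of distinct agents in states $s_1,\dots,s_r$ performs $\tau$ at rate $\kappa_\tau N^{1-r}$.

One agent is *tagged* and starts in $s_0$. The initial counts of the others are obtained by rounding the entries of $(N-1)x_0$ up or down, by a fixed polynomial-time rule. We write $Y(t)$ for the state of the tagged agent and $X(t)$ for the vector of counts of all $N$ agents. The pair $(Y(t),X(t))$ is the *configuration*. The *path* of an agent records its local transitions and their times, including self-loops.

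Throughout,
$$\bar r=\max_\tau r_\tau,\qquad \Lambda=1+\sum_\tau r_\tau^2\kappa_\tau .$$
Every agent acts at total rate at most $\Lambda$.

**Running Example.** Untagged agents flip between states $A$ and $B$ at rate 1, and $x_0$ gives mass $1/2$ to each. The tagged agent stays in a third state $Z$, where it has two self-loops. The action *tick* has rate 1. The action *look* needs a partner in $A$, leaves the partner unchanged, and has rate $X_A/N$.

## 3. Individual Properties and Their Cutoffs

**Definition 3.1 (CSL-TA).** A formula is a Boolean combination of subsets of $S$ and of *operators*
$$v=\mathbf P^{\le T_v}_{\bowtie\theta_v}(\mathbb D_v),$$
with $T_v$ rational, $\theta_v\in[0,1]$ and $\bowtie\in\{<,\le,\ge,>\}$. Here $\mathbb D_v$ is a deterministic finite automaton with absorbing final states and one clock, never reset. Each edge carries an action, a clock constraint with rational constants, and a *guard*, which is again a formula.

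The automaton starts with its clock at zero and reads the agent's actions for $T_v$ time units. A guard is evaluated just before the action. The first enabled edge is taken, and the automaton stays put if there is none. It accepts if it reaches a final state.

The outermost operators in the guards of $\mathbb D_v$ are the *children* of $v$. As in [1], a child may be used on many edges, with either sign. Each operator has at most one parent, so the operators form a forest. We write $m$ for their number and $d$ for the number on a longest branch. The *horizon* $H\ge1$ is a rational upper bound on the sum of the $T_v$ along every branch.

An operator holds when its acceptance probability is $\bowtie\theta_v$. For finite $N$ there are two natural ways to define this probability.

- In the **configuration semantics**, it is the probability starting from the current configuration. This is the usual semantics of a formula on a Markov chain [3, 15].
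- In the **marginal semantics**, formulae are evaluated at pairs $(s,t)$, and the probability is conditional on $Y(t)=s$. This is how we read the state-and-time relation of [1, 2]. An operator is false if the condition has probability zero.

The **fluid semantics** evaluates formulae at pairs $(s,t)$, using the fluid agent of Section 4 started in $s$ at time $t$. In each case, the *verdict* is the truth value at time 0 in the initial state.

**Definition 3.2 (Cutoff).** The cutoff $N^*_{\rm conf}$ is the least $M$ such that, for every $N\ge M$, the verdict in the configuration semantics equals the fluid verdict. It is $\infty$ if there is no such $M$. We define $N^*_{\rm marg}$ likewise.

Thresholds are *$\phi$-random* if they are independent and each has a density on $[0,1]$ bounded by $\phi$. For example, each may be uniform on an adversarially chosen interval of length $1/\phi$. We write the arguments for $\bowtie$ equal to $>$. The upper bounds use only strict separation from the threshold, so they cover the other relations too.

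## 4. Stochastic Approximations

Let $\mathbf v_\tau=\sum_j(e_{s_j'}-e_{s_j})$. The fluid trajectory stays in the probability simplex and solves
$$\dot x=F(x):=\sum_\tau\kappa_\tau \mathbf v_\tau\prod_jx_{s_j},\qquad x(0)=x_0.$$
The *fluid agent*, when in $s_i$, performs the $i$-th local transition of $\tau$ at rate $\kappa_\tau\prod_{j\ne i}x_{s_j}(t)$.

For the marginal semantics we need the estimate of Graham and Méléard [7], in the following form.

**Proposition 4.1.** *The laws of the tagged and fluid paths on $[0,H]$, both started in $s_0$, are within total variation distance $C_1/N$. The constant $C_1$ depends only on the model and $H$.*

The configuration semantics restarts the process from atypical configurations, so we also need to measure the distance from the fluid trajectory. With $\Gamma=2\bar r\Lambda H$ and the Euclidean norm, define $V_N\ge0$ by
$$V_N(t,X)^2=\Gamma^2e^{6\Gamma(1-t/H)}\Big(\|X/N-x(t)\|^2+\frac1N\Big).$$
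Let $C_0=\lceil5|S|\Gamma^2\rceil\,3^{\lceil6\Gamma\rceil}$. The next statement is a second-moment version of the usual fluid estimates [6].

**Proposition 4.2.** *The initial configuration satisfies $V_N(0,X(0))^2\le C_0/N$. If the population is started at time $t\le H$ in any configuration $(s,X)$, then:*

*(a) $\mathbb E\,V_N(u,X(u))^2\le V_N(t,X)^2$ for $t\le u\le H$;*

*(b) the tagged agent can be coupled with the fluid agent started at $(s,t)$ so that their paths on $[t,H]$ differ with probability at most $V_N(t,X)$.*

## 5. Model Checking with a Certified Cutoff

### 5.1. Dependence on the initial time

It is remarked in [1] that nesting in CSL-TA, unlike nesting in CSL, creates no jumps in path probabilities. We need a version that is uniform over all subformulae. Let $k$ bound the number of clock constants in each automaton.

**Proposition 5.1.** *Replace the children of an operator by arbitrary measurable Boolean functions of the state and the absolute time. The acceptance probability of the fluid agent started at $(s,t)$ is then $(k+2)\Lambda$-Lipschitz in $t$.*

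### 5.2. The labelling algorithm

Let $H_v$ be the sum of the time bounds of the proper ancestors of $v$. In round $b$, the algorithm gives each operator $v$, state $s$ and time $t\in[0,H_v]$ a label *true*, *false* or *unknown*. A definite label will be valid for all configurations with $V_N\le2^{-b}$.

The population can leave this region, and we must then fall back on the coarser labels of earlier rounds. Hence each round is charged for the unknown labels of all earlier rounds, with geometrically decreasing weights.

In round 0 all labels are unknown. In round $b\ge1$, set
$$\varepsilon=2^{-b},\qquad L=(k+6)\Lambda,\qquad h=H/\lceil LH/\varepsilon\rceil,$$
and process the operators from the leaves upwards. For an operator $v$, let $W^a$ be the set of times at which some child of $v$ is unknown in some state in round $a$. Writing $|\cdot|$ for Lebesgue measure, define
$$\rho(t)=\Lambda\sum_{a=0}^b4^{a+1-b}\,\big|W^a\cap[t,t+T_v]\big| .\tag{1}$$
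Let $\bar p(s,t)$ be the acceptance probability of the fluid agent when the guards use the children's round-$b$ labels, with unknown read as false.

> **Algorithm 1.** For $b=1,2,\dots$:
>
> 1. For each operator $v$, children first:
>    - Compute $\tilde p$ within $\varepsilon$ of $\bar p$, without reading $\theta_v$.
>    - Read a rational $\tilde\theta$ within $\varepsilon$ of $\theta_v$.
>    - Label $s$ on the cell $[ih,(i+1)h)\cap[0,H_v]$ true if $\tilde p(s,ih)-\rho(ih)>\tilde\theta+5\varepsilon$, false if $\tilde p(s,ih)+\rho(ih)<\tilde\theta-5\varepsilon$, and unknown otherwise.
> 2. If every root has a definite label at $(s_0,0)$, return the resulting verdict and $N_0=C_04^b$.

Labels are stored as maximal intervals of constancy, so the cells are never enumerated.

Both $\bar p$ and $\rho$ are $L$-Lipschitz, the latter because the weights in (1) sum to less than 6. Each therefore varies by at most $\varepsilon$ on a cell. It follows that
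$$\text{definite label}\ \Rightarrow\ |\bar p(s,t)-\theta_v|>\rho(t)+\varepsilon,\tag{2}$$
with the sign indicated by the label, and that
$$\text{unknown label}\ \Rightarrow\ |\bar p(s,t)-\theta_v|\le\rho(t)+9\varepsilon.\tag{3}$$

**Proposition 5.2.** *A definite round-$b$ label of $v$ at $(s,t)$ is the fluid truth value of $v$. For every $N$, it is also the truth value of $v$ in every configuration $(s,X)$ with $V_N(t,X)\le2^{-b}$. Consequently, Algorithm 1 can only return the fluid verdict, and then $N^*_{\rm conf}\le N_0$.*

### 5.3. Convergence rates

Averaged over its threshold, an operator multiplies the uncertainty of its children by a factor proportional to $\phi\Lambda T_v$. The time bounds on a branch sum to at most $H$, so a long branch must contain many small factors. This is why the depth can be removed from the estimate. Put
$$K=18\phi|S|\,m\,\min\big\{e^{6\phi|S|\Lambda H},\ (16\phi|S|\Lambda H)^{d-1}\big\}.$$

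**Theorem 5.1.** *For $\phi$-random thresholds, Algorithm 1 fails to stop by round $b$ with probability at most $K2^{-b}$. For every integer $M\ge1$,*
$$\mathbb P(N^*_{\rm conf}>M)\le2K\sqrt{C_0/M},\qquad \mathbb P(N^*_{\rm marg}>M)\le KC_1/M.$$
*In particular, for a fixed model, $H$ and $\phi$, with probability at least $1-\delta$ we have $N^*_{\rm conf}=O(m^2/\delta^2)$ and $N^*_{\rm marg}=O(m/\delta)$.*

### 5.4. Computational cost

Let $n$ be $\lceil\Lambda H\rceil$ plus the binary length of the model, of $H$ and of the formula without its thresholds. Thresholds are read to any requested precision, at a cost equal to the number of bits.

**Theorem 5.2.** *For $\phi$-random thresholds, Algorithm 1 uses an expected number $\phi\,(n+\log\phi)^{O(1)}$ of bit operations. The exponent is absolute, and the model is part of the input.*

Once a cutoff has been certified, the smaller populations can be checked one by one.

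**Corollary 5.1.** *There is an algorithm that never errs and, for every model and formula and almost all thresholds, computes the finite or cofinite set of all $N$ for which the formula holds in the configuration semantics. For a fixed model, $H$ and $\phi$, and $\phi$-random thresholds, it runs in time polynomial in $n$ and $1/\delta$ with probability at least $1-\delta$.*

## 6. Lower Bounds

The orders in Theorem 5.1 cannot be improved in either $m$ or $\delta$.

**Theorem 6.1.** *There is $c>0$ with the following property. In the running example, for each $m\ge2$, some formula with $m$ operators, depth 2 and horizon 3 is such that, for independent uniform thresholds and every $N\ge2$, its verdict at size $N$ differs from the fluid verdict with probability at least*

- *$c\min\{1,m/\sqrt N\}$ in the configuration semantics;*
- *$c\min\{1,m/N\}$ in the marginal semantics.*

If thresholds are tuned to inverse polynomial accuracy, each level can double the error.

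**Theorem 6.2.** *There are a fixed model and $c>0$ such that, for all large $m$, some formula with $m$ operators and horizon 7 has $N^*_{\rm marg}>2^m$ throughout a box of thresholds with sides at least $c/m^2$. Thus the marginal bound of Theorem 5.1 cannot be made polynomial in both $m$ and $\phi$.*

We turn to the running time. Randomised SETH is the hypothesis that no $\sigma>0$ allows bounded-error algorithms to solve $q$-SAT on $\nu$ variables in time $O(2^{(1-\sigma)\nu})$ for every $q$.

**Theorem 6.3.** *For a fixed three-state model and horizon 3, computing the fluid verdict with rational thresholds is PSPACE-hard. Under randomised SETH, for no $\sigma>0$ can it be computed in expected time $\phi^{1-\sigma}n^{O(1)}$ for all $\phi$-random thresholds.*

Finally, the exceptional set in Corollary 5.1 cannot be removed.

**Proposition 6.1.** *There is a formula of depth 2, with all thresholds zero, for which it is undecidable whether a given model satisfies it for some $N$ in the configuration semantics.*

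## 7. Conclusion

For a fixed mass-action model, horizon and bound on the threshold densities, a nested formula needs a population linear or quadratic in its number of operators. Which of the two applies depends on whether subformulae see only the agent or the whole configuration. Deep nesting does not increase these orders.

Our constants are exponential in $\Lambda H$, and we make no claim that the certified cutoffs are small in practice. In the marginal semantics, the best dependence on $\phi$ lies between $e^{\Omega(\sqrt\phi)}$ and $e^{O(\phi)}$. Clock resets and the collective properties of [1] are not treated here.

## Appendix A. Proofs

We repeatedly use the following consequence of the rate bound. If $E_u$ is an event determined by the time $u$ and the state of the process just before $u$, then
$$\mathbb P(\text{the agent acts at some }u\in I\text{ at which }E_u\text{ holds})\le\Lambda\int_I\mathbb P(E_u)\,du.\tag{4}$$

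### Proof of Proposition 4.1

We follow the interaction-tree argument of [7]. Give each transition and each ordered tuple of distinct agents a Poisson clock of rate $\kappa_\tau N^{1-r_\tau}$. At a ring, the transition fires if the states match.

Explore backwards from time $H$. Initially only the tagged agent is active, and a ring involving an active agent activates its other participants. These rings and the initial states of the active agents determine the tagged path.

Compare this exploration with a branching process. For each $\tau$ and each position in $\tau$, every particle acquires $r_\tau-1$ new partners at rate $\kappa_\tau$. The root bears the name of the tagged agent, and new particles receive independent uniform names in $\{1,\dots,N\}$.

Rings involving exactly one active agent have the same rates as branchings with fresh, distinct names. The rates of the other rings are dominated by those of branchings with a repeated name. We can therefore couple the two processes until a name repeats. The final number $\zeta$ of particles has a law independent of $N$, and $\mathbb E\zeta^2<\infty$ because rates and offspring numbers are bounded. A repetition has probability at most $\mathbb E\zeta^2/N$.

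The initial states attached to the names are independent with law $X(0)/N$. Since $|X_s(0)-Nx_{0,s}|\le2$, replacing this law by $x_0$ costs at most $|S|\,\mathbb E\zeta/N$.

In the resulting tree, the partners in each interaction have independent pasts. The state distribution of a non-root particle therefore solves $\dot x=F(x)$. The root meets independent partners with law $x(t)$, so it is the fluid agent. ∎

### Proof of Proposition 4.2

Write $\Delta=X/N-x(t)$. Initially $\|\Delta\|^2\le4|S|/N^2$, which gives the first claim.

Transition $\tau$ has total rate $N\kappa_\tau g_\tau$, where $g_\tau=\prod_j\big((X_{s_j}-c_j)_+/N\big)$ for integers $0\le c_j<r_\tau$. All factors lie in $[0,1]$, so
$$\Big|g_\tau-\prod_jx_{s_j}\Big|\le r_\tau(\|\Delta\|+\bar r/N).$$
Also $\|\mathbf v_\tau\|\le2r_\tau$ and $\|\Delta\|\le2$. The drift of $\|\Delta\|^2$ is therefore
$$\sum_\tau\kappa_\tau\Big[2\langle\Delta,\mathbf v_\tau\rangle\Big(g_\tau-\prod_jx_{s_j}\Big)+\frac{g_\tau\|\mathbf v_\tau\|^2}{N}\Big]\le12\bar r\Lambda\Big(\|\Delta\|^2+\frac1N\Big).$$
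Since $12\bar r\Lambda=6\Gamma/H$, the process $V_N^2$ is a supermartingale. This proves (a).

The same product estimate applies to the rates of the tagged agent. While it is in the same state as the fluid agent, the absolute differences of their rates sum to at most
$$\Lambda(\|\Delta\|+\bar r/N)\le V_N/H.$$
Let the two agents perform each local transition together at the smaller of their two rates. They separate with probability at most $H^{-1}\int_t^H\mathbb EV_N(u,X(u))\,du$. By (a) and Jensen's inequality, this is at most $V_N(t,X)$. ∎

### Proof of Proposition 5.1

Let $t<t'$. Drive the agents started at $(s,t)$ and $(s,t')$ by the same marked Poisson process of rate $\Lambda$. Suppose it has no point in $[t+c,t'+c]$ whenever $c$ is $0$, $T_v$ or a clock constant.

Then both automata read the same actions from the same states at the same absolute times. At each of these actions, their clocks satisfy the same constraints and their guards have the same values. Hence both accept or both reject. The excluded event has probability at most $(k+2)\Lambda(t'-t)$. ∎

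### Proof of Proposition 5.2

We use induction on the height of $v$, for all rounds simultaneously. Call the run of $\mathbb D_v$ that uses the round-$b$ labels the *labelled run*.

For the fluid agent, the true and labelled runs can differ only if it acts at a time in $W^b$. By (4), the true acceptance probability is within $\rho(t)$ of $\bar p(s,t)$. Now (2) proves the first claim.

Next start the population at time $t$ in $(s,X)$, with $V_N(t,X)\le2^{-b}$. Let $a(u)$ be the largest $a\in\{1,\dots,b\}$ with $V_N(u,X(u-))\le2^{-a}$, or 0 if there is none. For $a<b$, the event $a(u)=a$ implies $V_N>2^{-a-1}$. Proposition 4.2(a) and Markov's inequality give
$$\mathbb P(a(u)=a)\le4^{a+1-b}.$$

Suppose $u\notin W^b\cup W^{a(u)}$. By induction in round $a(u)$, the children have their fluid truth values in the current configuration. By induction in round $b$, these values are their round-$b$ labels. Hence, by (4), the true and labelled runs differ with probability at most
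$$\Lambda\int_t^{t+T_v}\Big(\mathbf 1_{W^b}(u)+\sum_{a<b}4^{a+1-b}\mathbf 1_{W^a}(u)\Big)du\le\rho(t).$$

The labelled run depends only on the tagged path. By Proposition 4.2(b), its acceptance probability is within $\varepsilon$ of $\bar p(s,t)$. The true probability is thus within $\rho(t)+\varepsilon$ of $\bar p(s,t)$, and (2) applies again.

Finally, $N\ge C_04^b$ implies $V_N(0,X(0))\le2^{-b}$. ∎

### Proof of Theorem 5.1

*The stopping round.* Consider the labels of all rounds, whether or not the algorithm has stopped. Define
$$z_v=\sup_{b\ge0}\ \sup_{t\le H_v}\ 2^b\,\mathbb P(v\text{ is unknown at time }t\text{ in some state in round }b).$$
The functions $\bar p$ and $\rho$ depend only on the thresholds of proper descendants of $v$, so they are independent of $\theta_v$. For $b\ge1$, (3) bounds the probability above by $2\phi|S|(\mathbb E\rho(t)+9\cdot2^{-b})$. With $w$ ranging over the children of $v$, Fubini's theorem gives
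$$\mathbb E\rho(t)\le\Lambda T_v\sum_{a=0}^b4^{a+1-b}2^{-a}\sum_wz_w\le8\cdot2^{-b}\Lambda T_v\sum_wz_w .$$
Round 0 contributes only 1 to the supremum. Therefore
$$z_v\le18\phi|S|+16\phi|S|\Lambda T_v\sum_wz_w.\tag{5}$$

Unfold (5) from the roots. An operator with $j$ proper ancestors contributes $18\phi|S|$ times a product of $j$ factors whose sum is at most $\xi=16\phi|S|\Lambda H$. By the arithmetic–geometric mean inequality, this product is at most
$$(\xi/j)^j\le\min\{e^{\xi/e},\xi^{d-1}\},$$
where the left side is 1 for $j=0$. Hence
$$\sum_{v\text{ root}}z_v\le K,\tag{6}$$
and round $b$ fails with probability at most $K2^{-b}$.

*The configuration cutoff.* If $M<4C_0$, the stated bound exceeds 1. Otherwise take the largest $b$ with $C_04^b\le M$. By Proposition 5.2,
$$\mathbb P(N^*_{\rm conf}>M)\le K2^{-b}\le2K\sqrt{C_0/M}.$$

*The marginal cutoff.* Put $\eta=C_1/M$. Let $\mu$ and $\mu_N$ be the laws of the fluid and tagged paths, and let $\pi_t$ be the state distribution at time $t$ under $\mu$. Write $p_v$ for the fluid acceptance probability. Define, from the leaves upwards,
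$$e_v(t)=\eta+\Lambda\sum_w\int_t^{t+T_v}\pi_u(G_w(u))\,du,$$
$$G_v(t)=\{s:\ \pi_t(s)\,|p_v(s,t)-\theta_v|\le e_v(t)\}.$$
These objects do not depend on $N$. We claim that, for every $N\ge M$ and $s\notin G_v(t)$, the marginal and fluid truth values of $v$ at $(s,t)$ agree.

Let $\mathcal A$ and $\mathcal A_N$ be the sets of paths accepted from time $t$ when the children take their fluid and marginal values, respectively. By induction and (4), $\mu(\mathcal A\,\triangle\,\mathcal A_N)\le e_v(t)-\eta$. Consider
$$\int\mathbf 1_{\{Y(t)=s\}}(\mathbf 1_{\mathcal A_N}-\theta_v)\,d\mu_N.$$
When it is non-zero, its sign determines the marginal truth value. The integrand ranges over an interval of length 1, so replacing $\mu_N$ by $\mu$ changes the integral by at most $\eta$. Replacing $\mathcal A_N$ by $\mathcal A$ then changes it by at most $e_v(t)-\eta$, and yields $\pi_t(s)(p_v(s,t)-\theta_v)$. For $s\notin G_v(t)$ the sign is preserved, which proves the claim.

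Both $p_v$ and $e_v$ are independent of $\theta_v$. Averaging over $\theta_v$, for each $s$,
$$\pi_t(s)\,\mathbb P(s\in G_v(t))\le2\phi\,\mathbb Ee_v(t).$$
The numbers $\eta^{-1}\sup_{t\le H_v}\mathbb E\pi_t(G_v(t))$ therefore satisfy (5), and hence (6). Since $\pi_0$ is concentrated on $s_0$, the probability that $s_0\in G_v(0)$ for some root $v$ is at most $K\eta$. Outside this event, the verdict is right for all $N\ge M$. ∎

### Proof of Theorem 5.2

*The cost of one operator.* Let $J$ be the total number of intervals in the children's labels in rounds $0,\dots,b$. We show that $v$ can be labelled in time $(J+1)(n+b)^{O(1)}$. The grid sizes give $\log(J+1)=O(b+\log n)$.

Let $0=c_0<\dots<c_{l+1}=T_v$ delimit the clock regions. As in [1], form the product of the agent and the automaton in each region $i$. Let $Q_i(u)$ be its generator, with guards read from the labels at time $u$. Solve
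$$R_i'=R_iQ_i,\qquad (R_i^{-1})'=-Q_iR_i^{-1},\qquad R_i(0)=I.$$
Then $\bar p(s,t)$ is a sum of entries of
$$\prod_{i=0}^lR_i(t+c_i)^{-1}R_i(t+c_{i+1}).\tag{7}$$
Each of these matrices has row-sum norm at most $e^{2\Lambda H}$, so it suffices to approximate them to $(n+b)^{O(1)}$ bits.

Cut the time axis at the label changes, and further into pieces of length at most $1/(6\bar r\Lambda)$. Within complex sup-distance $1/\bar r$ of the simplex, $\|F\|_\infty\le3\Lambda$. Around the left end of each piece, $x$ therefore extends holomorphically to a disc of radius $1/(3\bar r\Lambda)$, and stays within that distance. With the labels frozen, $R_i^{\pm1}$ extend to the same disc, with norm at most $e^{2\Lambda H+2}$.

By Cauchy's estimates, the Taylor series converge on the piece with ratio $1/2$. We compute their coefficients recursively from the differential equations, piece after piece, rounding the initial values. Gronwall's inequality bounds the total error by the sum of the local errors times $e^{O(\Lambda H)}$. Degrees and precisions $(n+b)^{O(1)}$ thus suffice.

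Substituting into (7) gives a piecewise polynomial $\tilde p$. The function $\rho$ is piecewise linear and is computed exactly from cumulative interval lengths. Together they have $(J+1)n^{O(1)}$ pieces. Real root isolation on each piece finds the grid indices at which either test changes. This proves the cost bound.

The number of output intervals obeys the same bound. By induction on the height, round $b$ always costs at most $(n+b)^{O(n)}$.

*The expected number of intervals.* Fix the descendants' thresholds. Each of $\tilde p\pm\rho$ changes by at most $4\varepsilon$ between adjacent grid points. A test can distinguish two adjacent cells only if $\theta_v$ lies in a fixed interval of length $6\varepsilon$. For each state, the expected number of label changes is thus at most
$$12\phi\varepsilon\lceil LH/\varepsilon\rceil\le12\phi(LH+1),$$
however often the children change. The cost is linear in $J$, so round $b$ has expected cost $\phi(n+b)^{O(1)}$.

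*Summing over rounds.* We have $\log K=O(n\log(n\phi))$. Take $b_0=\lceil Cn\log(n\phi)\rceil$, with $C$ a large absolute constant. Rounds up to $b_0$ have total expected cost $\phi(n+\log\phi)^{O(1)}$. By Theorem 5.1, a later round $b$ contributes at most
$$K2^{1-b}(n+b)^{O(n)}\le2^{-b/2}.$$
These terms have a bounded sum. ∎

### Proof of Corollary 5.1

Run Algorithm 1, and then treat each $N<N_0$ explicitly. There are at most $|S|(N+1)^{|S|}$ configurations. Working upwards through the formula, compute their acceptance probabilities by uniformisation [15] in each clock region. Increase the precision until every probability is separated from its threshold. For a fixed model and horizon, $\beta$ bits cost time polynomial in $N$, $n$ and $\beta$.

Each probability is independent of the threshold with which it is compared. The chance that some comparison with $N\le M$ needs more than $\beta$ bits is therefore
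$$O\big(\phi m|S|(M+1)^{|S|+1}2^{-\beta}\big).$$
Taking uniform thresholds shows termination almost everywhere. For the time bound, take $M=O(m^2/\delta^2)$ from Theorem 5.1 and $\beta=O(\log(2m/\delta))$, and apply Markov's inequality to Theorem 5.2. ∎

### Proof of Theorem 6.1

Here $c$ denotes positive absolute constants. Take $m-1$ inner operators, each testing whether a *look* occurs within time 1. The root has time bound 2. It accepts if there is a *tick* in $[1,2]$ and an odd number of inner operators hold at the first such tick.

The fluid inner probability is constantly $q=1-e^{-1/2}$, so the fluid parity is constant in time. Condition on the tick occurring. Let $q_N$ be the inner probability at that moment in the chosen finite semantics, and put $\ell=|q_N-q|$. Since $q_N\in[0,1-e^{-1}]$, we have $\ell\le1/2$.

The two parities differ when an odd number of thresholds lie between $q$ and $q_N$. Given $\ell$, this has probability
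$$\tfrac12\big(1-(1-2\ell)^{m-1}\big)\ge c\min\{1,m\ell\}.$$
For fixed inner thresholds, all parity errors move the root probability in the same direction, because the fluid parity is constant. The root threshold is uniform. Hence the verdicts differ with probability at least
$$c\,\mathbb E\min\{1,m\ell\}.\tag{8}$$

*Marginal semantics.* For $t\ge1$,
$$\mathbb EX_A(t)\le(N-1)/2+e^{-2t}/2\le N/2-0.4.$$
Jensen's inequality gives $q_N\le1-e^{-1/2+0.4/N}\le q-0.2/N$. Now apply (8).

*Configuration semantics.* Let $\omega$ be the time an untagged agent spends in $A$ during $[0,1]$. Let $\alpha$ and $\beta$ be the expectations of $e^{-\omega/N}$ starting from $A$ and $B$. With $a$ agents in $A$,
$$q_N(a)=1-\alpha^a\beta^{N-1-a}.$$
Run agents from $A$ and $B$ independently until they meet, and together afterwards. The first always spends at least as long in $A$, and with probability $e^{-2}$ neither moves. Thus $\beta-\alpha\ge e^{-2}(1-e^{-1/N})$. Since $\alpha,\beta\ge e^{-1/N}$, we obtain $q_N(a+1)-q_N(a)\ge c/N$.

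Ticks are independent of the population. Given the tick time, $X_A$ is a sum of $N-1$ independent Bernoulli variables with parameters in $[0.4,0.6]$. Two independent copies $a,a'$ satisfy $\mathbb E(a-a')^2\ge N/5$ and $\mathbb E(a-a')^4\le3N^2$. By the Paley–Zygmund inequality, $|a-a'|\ge c\sqrt N$ with probability at least $c$.

On that event, one of $q_N(a),q_N(a')$ is at distance at least $c/\sqrt N$ from $q$. Hence $\mathbb P(\ell\ge c/\sqrt N)\ge c$, and (8) applies. ∎

### Proof of Theorem 6.2

*The model.* Untagged agents start in $A$ and move to $B$ at rate 1. The tagged agent has states $+$ and $-$, and starts in $+$. In both states it has four *moves* of rate 1: three differently labelled self-loops, called *stays*, and a *swap* to the other state.

It has two further self-loops, which leave their partners unchanged. The action $\mathit{look}_+$ needs one partner in $A$. The action $\mathit{look}_-$ needs one partner in $A$ and a second in $A$ or $B$. Their rates are $\lambda_\pm X_A/N$, where $\lambda_+=1$ and $\lambda_-=1-2/N$. Their fluid rates coincide.

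*Creating a gap.* The innermost automaton, started in state $s$, accepts if $\mathit{look}_s$ occurs within time 1. It learns $s$ from the source of the first action. Its marginal probability is
$$q_s(t)=1-\mathbb Ee^{-\lambda_sI_t},\qquad I_t=\frac1N\int_t^{t+1}X_A(u)\,du\in[0,1].$$
For $N\ge4$ and $t\le5$, the difference $q_+-q_-$ lies between positive constant multiples of $1/N$. Also
$$-q_s'(t)=\frac{\lambda_s}{N}\,\mathbb E\big[e^{-\lambda_sI_t}(X_A(t)-X_A(t+1))\big]$$
is positive, and lies between positive constants for $t\le5$. Both functions converge to the same strictly decreasing fluid probability $q$.

Take the threshold in $[q(4),q(3)]$. For large $N$, the operator holds at $(s,t)$ exactly when $t<t_s$, where $t_\pm\in[2,5]$ and
$$c_1/N\le t_+-t_-\le c_2/N$$
for constants $c_1>0$ and $c_2\ge1$. In the fluid semantics, $t_+=t_-$.

*Doubling the gap.* Put $D=m-2$ and $T=1/(4D)$. Add $D$ operators in a chain, each with time bound $2T$. Each automaton ignores looks and requires exactly one move in each of the phases $[0,T]$ and $(T,2T]$. It accepts in two cases:

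- the first move is a stay, and the child holds at the second;
- the first move is a swap, and the child fails at the second.

Because final states are absorbing, the absence of further moves must be confirmed by a later action. We therefore extend the time bound to $3T$, and let the automaton enter its final state only at the first move in $(2T,3T]$. The acceptance probability is
$$\gamma\,\big[3g(t_s-t-T)+T-g(t_{-s}-t-T)\big],\qquad \gamma=4Te^{-8T}(1-e^{-4T}),$$
where $g$ clips its argument to $[0,T]$. This version has $\gamma\asymp T^2$. To obtain wider threshold intervals, we use instead the version that accepts immediately at the *first* move of the second phase, with time bound $2T$. Put $f(y)=1-e^{-4g(y)}$ and $y_s=t_s-t-T$. Its acceptance probability is
$$Te^{-4T}\big[3f(y_s)+f(T)-f(y_{-s})\big].$$

Take the threshold $Te^{-4T}(f(T)+\vartheta)$ with $\vartheta\in[3T,5T]$, an interval of length of order $T^2$. Suppose $0\le t_+-t_-\le T/64$, and let $D$ be large. On $(0,T)$ we have $4e^{-4T}\le f'\le4$.

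The expression $3f(y_s)-f(y_{-s})$ is below $\vartheta$ for $y_s\le T/8$ and above it for $y_s\ge7T/8$. Between these values neither argument is clipped, and the expression is strictly decreasing in $t$. So the new operator holds exactly for $t<t_s'$, with $t_s'\in[t_s-2T,t_s-T]$.

Between the two new switching times, no argument is clipped. There the expressions for $+$ and $-$ differ by
$$4\big(f(y_+)-f(y_-)\big)=16(1+O(T))(t_+-t_-),$$
and each has slope $-8(1+O(T))$ in $t$. Hence
$$t_+'-t_-'=2(1+O(T))(t_+-t_-).$$
Since $DT=1/4$, the gap after $j\le D$ levels lies between $c_32^j/N$ and $c_42^j/N$, for constants $c_3>0$ and $c_4\ge1$, provided it has stayed at most $T/64$.

Choose $N=\lceil64c_42^D/T\rceil\ge2^m$, which ensures this proviso. The final switching times lie in $[1,5]$, and their gap is at least $c_5T$ for a constant $c_5>0$. The fluid gap remains zero.

*Detecting the gap.* The root has time bound 5 and uses the same immediate acceptance rule, with phases $[0,1]$ and $(1,5]$. It allows only one designated stay, or the swap, as its first move. Its probability at $(+,0)$ is
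$$e^{-4}\big[1-e^{-16}+e^{-4(t_--1)}-e^{-4(t_+-1)}\big].$$
This equals $p_0=e^{-4}(1-e^{-16})$ in the fluid semantics. At size $N$ it is at least $p_0+c_6T$, for a constant $c_6>0$. Every root threshold in $[p_0+c_6T/4,\ p_0+c_6T/2]$ separates the verdicts.

All threshold intervals have length $\Omega(m^{-2})$, and the horizon is at most 7. ∎

### Proof of Theorem 6.3

We use two known results.

- Subset-sum games are PSPACE-complete [13, Lemma 2]. After subtracting the smaller choice in each round and removing trivial cases, the problem is to decide
$$\mathsf Q_1y_1\cdots\mathsf Q_\nu y_\nu\in\{0,1\}:\quad\sum_ia_iy_i=a_0,$$
for positive integers $a_i$ and quantifiers $\mathsf Q_i$.
- Under SETH, for each $\sigma>0$ there is $\sigma'>0$ such that Subset Sum cannot be solved in time $O(a_0^{1-\sigma}2^{\sigma'\nu})$ [14]. The proof is a reduction from $q$-SAT, so randomised SETH excludes randomised algorithms too.

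Keep the tagged agent of the running example. Let the others start in $A$, and replace their flips by the transition $(A\to A,\ A\to B)$ with constant 1. Then $x_A(t)=1/(1+t)$, and a look occurs in $[t,t+1]$ with fluid probability $1/(2+t)$.

Put $\eta=1/(a_0+\dots+a_\nu)$ and $\gamma=\eta/(8\nu)$. Two operators testing this probability, one of them negated, give a conjunction $\Psi_\nu$ that holds exactly on an interval $[t',t'')$. Choose their thresholds so that
$$t'/\eta\in[a_0-\tfrac12,a_0-\tfrac14],\qquad t''/\eta\in[a_0+\tfrac12,a_0+\tfrac34].$$
Each threshold ranges over a rational interval of length at least $\eta/36$.

The operator $\Psi_{i-1}$ has time bound $a_i\eta+\gamma$. It accepts if a tick occurs while $\Psi_i$ holds and the clock is in
$$[0,\gamma]\cup[a_i\eta,a_i\eta+\gamma].$$
Its threshold lies in $[\gamma/4,\gamma/2]$ if $\mathsf Q_i=\exists$, and in $[\gamma,5\gamma/4]$ if $\mathsf Q_i=\forall$.

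We claim that, for integers $j\ge0$ and $t\in[j\eta,j\eta+i\gamma]$, the formula $\Psi_i$ holds at $t$ exactly when
$$\mathsf Q_{i+1}y_{i+1}\cdots\mathsf Q_\nu y_\nu:\quad j+\sum_{l>i}a_ly_l=a_0.$$
For $i=\nu$ this follows from the choice of $t'$ and $t''$. In the induction step, $\Psi_i$ is constant on each of the two windows, with the values for $j$ and $j+a_i$. The acceptance probability is $0$, $1-e^{-\gamma}$ or $1-e^{-2\gamma}$, according to how many of these values are true. The inequalities
$$\gamma/2<1-e^{-\gamma}<\gamma,\qquad 1-e^{-2\gamma}>5\gamma/4$$
complete the step.

Thus $\Psi_0$ decides the game for every choice of thresholds in these intervals, and its horizon is at most 3. This proves PSPACE-hardness.

For Subset Sum, all quantifiers are existential and we may assume $a_i\le a_0$. Thresholds sampled uniformly from the intervals are $\phi$-random with $\phi=36\nu/\eta=O(\nu^2a_0)$, and their bits can be generated on demand. Expected time $\phi^{1-\sigma}n^{O(1)}$ would then solve Subset Sum in expected time $a_0^{1-\sigma}(\nu+\log a_0)^{O(1)}$. This contradicts the second result, applied with $\sigma/2$. ∎

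### Proof of Proposition 6.1

Take a two-counter machine started with empty counters. The tagged agent stores its control location. The other agents start in a reservoir state, and counter $i$ is the number of agents in a state $A_i$. Every transition involves the tagged agent.

Increments and decrements move one partner between the reservoir and $A_i$. The zero branch of a test is always available, as an action $\mathit{zero}_i$. At every location there is a self-loop $\mathit{probe}_i$, which needs a partner in $A_i$ and leaves it unchanged. The halting location also has a self-loop *halt*.

Let $\Phi_i$ say that, with positive probability, the first action occurs within time 1 and is $\mathit{probe}_i$. Nothing changes before the tagged agent acts, so $\Phi_i$ holds exactly when counter $i$ is non-zero.

The root automaton accepts on *halt*, and enters a rejecting sink if $\mathit{zero}_i$ occurs while $\Phi_i$ holds. The root requires positive acceptance probability within time 1. Every finite sequence of enabled transitions has positive probability of occurring in that time. Hence the formula holds at size $N$ exactly when the machine halts with its counters always summing to at most $N-1$. It holds for some $N$ if and only if the machine halts. ∎
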